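\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\mcal}{\mathcal}
\newcommand{\C}{\mathsf{C}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{defin}{Definition}

\begin{document}

\title{Limits on Finding Simple Schedules in Gaussian Half-Duplex Relay Line Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The approximate capacity of a Gaussian Half-Duplex (HD) line network with $N$ relays is achieved by a \emph{simple} schedule, which uses at most $N+1$ listen/transmit states. These states, however, come from an exponentially large pool. This paper determines how much the search for them can be reduced, in the worst case over the link capacities. Two fixed states guarantee one half of the approximate capacity. It is shown that the smallest channel-independent set of states that guarantees a fraction $1/2+\varepsilon$ has $\Theta(N)2^{\Theta(\varepsilon N)}$ elements, uniformly in $0<\varepsilon\le 1/2$. Thus polynomially many states guarantee only $1/2+O((\log N)/N)$. When the states may depend on the channel and their durations are tuned freely, the number of bits needed to select the states of a simple schedule is found to within $O(N)$, for every relative rate loss up to $1/4$. For zero loss it equals $\frac N4\log\frac{N}{\log N}+O(N)$. Hence identifying the states takes $\Theta(N\log N)$ binary tests, although the approximate capacity is computable in linear time.
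\end{abstract}

\section{Introduction}
A network of $N$ Half-Duplex (HD) relays has $2^N$ listen/transmit states. For Gaussian line networks, Ezzeldin, Cardone, Fragouli and Tuninetti~\cite{ECFT17,ECFT20} found the approximate capacity in closed form and gave an $O(N^2)$ algorithm that achieves it with at most $N+1$ states. They also asked whether the candidate states can be narrowed to a polynomial set before the channel is known. For \emph{exactly} optimal schedules they showed that $\Theta(\beta^N)$ candidates are needed, where $\beta\approx1.3247$ is the real root of $x^3=x+1$. This leaves open whether a small set could guarantee, say, $90\%$ of the approximate capacity. It also leaves open how much must be learned about the channel to pick the right states.

Our main result is that no set of subexponential size guarantees even $51\%$ for large $N$, whereas two states guarantee $50\%$. More precisely, a fraction $1/2+\varepsilon$ takes $\Theta(N)2^{\Theta(\varepsilon N)}$ states, also when $\varepsilon$ vanishes with $N$. Our second result is that selecting the states of an optimal simple schedule takes $\frac N4\log\frac{N}{\log N}+O(N)$ bits of channel information. We also find how this number decreases when a loss is tolerated. Both results concern the worst case over the link capacities, and neither uses a complexity assumption.

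\smallskip
\noindent{\bf Related Work.}
The sufficiency of simple schedules was conjectured in~\cite{Brahma} and proved in~\cite{CTK}. Polynomial-time evaluation of the approximate capacity for classes that include line networks appears in~\cite{Etkin}. The hardness result in~\cite{Routing} concerns the choice of a route and not its schedule. To our knowledge, the bound of~\cite{ECFT17,ECFT20} is the only previous lower bound on the search space of a line network.

Testing a fixed set of solutions on a random instance is a known idea, used for example for auctions in~\cite{VCG}. Combined with a Chernoff bound, it gives an exponent of order $\varepsilon^2N$. To reach the correct order $\varepsilon N$ we design a random network that penalizes, on average, every departure from the two alternating states. Our matching construction adapts Baker's shifting technique~\cite{Baker}. The second result uses Maurey's sampling argument~\cite{Pisier} and order polytopes~\cite{Stanley}. It also needs an auxiliary estimate on covers by simplices, a subject studied for cubes in~\cite{BlissSu}. We prove this estimate in full, using the staircase subdivision of a product (see~\cite{Haiman}) and Walker's alias method~\cite{Walker}, and claim no priority for it.

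\smallskip
\noindent{\bf Paper Organization.}
The model is in Section~\ref{sec:model} and the results are in Section~\ref{sec:main}. Section~\ref{sec:space} builds hard networks for a given search space. Section~\ref{sec:bits} counts the bits needed to select the states, and Section~\ref{sec:conc} lists what remains open. The covering estimate is proved in the Appendix.

\section{System Model}\label{sec:model}
We use the model of~\cite{ECFT17}. A line network $\mcal L$ has a source (node $0$), $N$ HD relays and a destination (node $n=N+1$). Link $i\in[1:n]$ goes from node $i-1$ to node $i$ and has capacity $\ell_i=\log(1+|h_{i,i-1}|^2)>0$. Logarithms are in base $2$. Link $i$ is active when node $i-1$ transmits and node $i$ listens.

The links active in a state form a \emph{punctured} set, i.e., one with no two consecutive elements. Conversely, all links of a punctured set are active if relay $i$ transmits exactly when link $i+1$ is in the set. Extra active links never lower the rate. We may therefore call every punctured subset of $[1:n]$ a state, and we identify it with its indicator vector.

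A schedule $\lambda$ is a probability distribution on states. It is \emph{simple} if its support has at most $n$ elements. With $y=\sum_s\lambda_s s$, its rate is $\min_i y_i\ell_i$. The largest rate is the approximate capacity, which by~\cite[Thm.~1]{ECFT17} is
\begin{align}\label{eq:cap}
\C_{\mcal L}=\min_{i\in[1:N]}\frac{\ell_i\ell_{i+1}}{\ell_i+\ell_{i+1}}.
\end{align}
Hence the \emph{demand vector} $x$, with $x_i=\C_{\mcal L}/\ell_i$, lies in
\[
P=\{y\in[0,1]^n:\ y_i+y_{i+1}\le1,\ \forall i\in[1:N]\}.
\]
Let $\C^{\mcal Q}_{\mcal L}$ be the best rate of a schedule supported on a set of states $\mcal Q$. Then $\C^{\mcal Q}_{\mcal L}\ge\rho\,\C_{\mcal L}$ if and only if $y\ge\rho x$ for some $y$ in the convex hull of $\mcal Q$.

\begin{defin}
The \emph{guarantee} of a search space $\mcal Q$ is $\rho(\mcal Q)=\inf_{\mcal L}\C^{\mcal Q}_{\mcal L}/\C_{\mcal L}$. We let $M_N(\varepsilon)$ be the least $|\mcal Q|$ with $\rho(\mcal Q)\ge1/2+\varepsilon$.
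\end{defin}

Giving half of the time to the odd links and half to the even links yields $y_i=1/2\ge x_i/2$. So two states guarantee $1/2$.

\begin{defin}
A \emph{codebook with loss $\delta$} is a collection $\mathscr K$ of sets of at most $n$ states such that, for every $\mcal L$, some $\mcal Q\in\mathscr K$ has $\C^{\mcal Q}_{\mcal L}\ge(1-\delta)\C_{\mcal L}$. We let $B_N(\delta)$ be the least value of $\log|\mathscr K|$.
\end{defin}

Rates scale linearly with $(\ell_i)$. Allowing a further additive gap that depends only on $N$ would thus change neither quantity.

We need two known facts. First, the number $T(m)$ of maximal punctured subsets of $[1:m]$ satisfies $T(m)=T(m-2)+T(m-3)$ for $m\ge4$~\cite{ECFT17}. Its first values are $1,2,2$, so $T(m)=\Theta(\beta^m)$ and $T(m)\le\beta^{m+1}$.

Second, a forest $F$ with $d$ vertices and oriented edges (arcs) has the \emph{order polytope}~\cite{Stanley}
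\[
\mcal O(F)=\{t\in[0,1]^d:\ t_u\le t_v\text{ for each arc }u\to v\}.
\]
Each $t\in\mcal O(F)$ is a convex combination of at most $d+1$ binary points of $\mcal O(F)$, because
\begin{align}\label{eq:thr}
t=\int_0^1 \mathbf 1_{\{v:\,t_v>\xi\}}\,d\xi .
\end{align}
The change of variables
\begin{align}\label{eq:flip}
t_i=y_i\ \ (i\text{ even}),\qquad t_i=1-y_i\ \ (i\text{ odd})
\end{align}
turns $P$ into the order polytope of a path whose arcs point from even to odd links. In particular, $P$ is the convex hull of the states.

\section{Main Results and Discussion}\label{sec:main}
The first theorem treats states that are fixed in advance. The second treats states that are chosen from the channel.

\begin{thm}\label{thm:space}
Let $N\ge5$, $0<\varepsilon\le1/2$ and $k=\lfloor(N+2)/7\rfloor$. Then
\[
\max\Big\{2^{\varepsilon k},\ \frac{k\,2^{\varepsilon k/4}}{80000}\Big\}\le M_N(\varepsilon)\le34\,(N+1)\,\beta^{2\varepsilon N}.
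\]
\end{thm}

\begin{thm}\label{thm:bits}
Let $N\ge5$, $n=N+1$ and $0\le\delta\le1/4$. Then
\[
B_N(\delta)=\frac n2\log\frac1\gamma+O(N),\quad
\gamma=\delta\log\frac1\delta+\sqrt{\frac{\log n}{n}},
\]
where the implied constant is absolute and $\delta\log(1/\delta)=0$ at $\delta=0$. In particular,
\[
B_N(0)=\frac N4\log\frac{N}{\log N}+O(N).
\]
\end{thm}

\noindent{\bf Achievability in Theorem~\ref{thm:space}.}
Every demand vector is dominated by a convex combination of maximal states. It therefore suffices to give, for each maximal state $J$, a schedule on $\mcal Q$ that activates each link of $J$ for a fraction at least $1/2+\varepsilon$ of the time.

Let $L=\lceil2\varepsilon n\rceil+2\le2\varepsilon N+4$. If $L>n-2$, take all the maximal states, of which there are at most $\beta^{L+2}$. Otherwise, arrange the links on a cycle. Choose a window $W$ of $L$ consecutive links and a parity, uniformly and independently. Activate $J\cap W$, switch off the two links next to $W$, and elsewhere activate the links of the chosen parity. This is a state, and each link of $J$ is active with probability
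\[
\frac Ln+\frac{n-L-2}{2n}=\frac12+\frac{L-2}{2n}\ge\frac12+\varepsilon .
\]

It remains to count these states as $J$ varies. On an interval of $m\ge1$ links, $J$ is a binary word without $11$ or $000$. Extend the word at each end by the complement of its end bit. The result is a maximal punctured subset of $[1:m+2]$, so there are at most $\beta^{m+3}$ words. A window consists of at most two intervals. Hence $|\mcal Q|\le2n\beta^{L+6}\le2n\beta^{2\varepsilon N+10}$, and $\beta^{10}<17$. \hfill$\square$

\smallskip
The remaining bounds are proved in Sections~\ref{sec:space} and~\ref{sec:bits}. We first discuss their consequences.

\begin{rem}
{\bf What does a polynomial search space gain over two states?}
By Theorem~\ref{thm:space}, for fixed $a>1$ the best guarantee with $N^a$ states is $1/2+\Theta((\log N)/N)$. Any gain at all over $1/2$ requires $\Omega(N)$ states.
\end{rem}

\begin{rem}
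{\bf Are very unequal links needed to defeat a small search space?}
No. Fix $\kappa>1$. For every $\mcal Q$, Section~\ref{sec:exp} gives a network with all $\ell_i\in\{1,\kappa\}$ such that
\[
\C_{\mcal L}=\frac{\kappa}{\kappa+1},\qquad
\C^{\mcal Q}_{\mcal L}\le\frac12+\frac{\log|\mcal Q|}{k}.
\]
On this network two states already achieve rate $1/2$.
\end{rem}

\begin{rem}
{\bf Can the states be found as fast as the approximate capacity?}
Consider algorithms whose output set of states is determined by the outcomes of binary tests on the link capacities. The tests may be arbitrary, so comparison trees and algebraic computation trees are included. The possible outputs form a codebook. Finding the states of an optimal simple schedule thus takes at least $B_N(0)=\Omega(N\log N)$ tests in the worst case, while~\eqref{eq:cap} takes $O(N)$ operations. The sorting step of~\cite{ECFT17} is therefore order-optimal in this model.
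\end{rem}

\section{Hard Networks for a Fixed Search Space}\label{sec:space}
In this section we prove the lower bounds in Theorem~\ref{thm:space}. Fix a set $\mcal Q$ of $M$ states. For a nonempty punctured set $J$ and $\kappa>1$, let $\ell_i=1$ on $J$ and $\ell_i=\kappa$ elsewhere. Then $\C_{\mcal L}=\kappa/(\kappa+1)$ by~\eqref{eq:cap}. The rate of a schedule is at most the average of $y_i$ over $J$, so
\begin{align}\label{eq:avg}
\C^{\mcal Q}_{\mcal L}\le\sigma(J):=\max_{s\in\mcal Q}\frac{|s\cap J|}{|J|}.
\end{align}
Letting $\kappa\to\infty$ gives $\rho(\mcal Q)\le\sigma(J)$. We now look for a set $J$ with small $\sigma(J)$.

\subsection{A Random Network Made of Six-Link Blocks}\label{sec:exp}
Since $7k-1\le n$, the line contains $k$ blocks of six links, with one link between consecutive blocks. Number the links of each block from $1$ to $6$. Independently in each block $b$, draw a pair $J_b$ from $\{1,4\},\{2,5\},\{3,6\}$ with probabilities proportional to $1,\sqrt2,1$.

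For each $s\in\mcal Q$ and each block $b$, fix a maximal punctured set $A_{s,b}\subseteq[1:6]$ that contains the links of $s$ in that block. Define the score $Z_{s,b}=|A_{s,b}\cap J_b|-1$. There are five maximal sets, and their scores are as follows.
\[
\begin{array}{c|ccc}
A_{s,b}&\{1,4\}&\{2,5\}&\{3,6\}\\\hline
\{1,3,5\}&0&0&0\\
\{2,4,6\}&0&0&0\\
\{1,3,6\}&0&-1&+1\\
\{1,4,6\}&+1&-1&0\\
\{2,5\}&-1&+1&-1
\end{array}
\]
In every row,
\begin{align}\label{eq:mgf}
\mathbb E\,2^{Z_{s,b}/2}=1.
\end{align}
Indeed, the weighted sums in the last three rows are $1+1+\sqrt2$ (twice) and $2+2/\sqrt2$, and both equal the total weight $2+\sqrt2$.

For a nonempty set $U$ of blocks, put $J=\bigcup_{b\in U}J_b$ and $S_s=\sum_{b\in U}Z_{s,b}$. The set $J$ is punctured, $|J|=2|U|$ and $|s\cap J|\le|U|+S_s$. Thus
\begin{align}\label{eq:sigma}
\sigma(J)\le\frac12+\frac{\max_sS_s}{2|U|}.
\end{align}
Take $U=[1:k]$. By independence and~\eqref{eq:mgf}, $\mathbb E\sum_s2^{S_s/2}=M$. Some outcome therefore has $S_s\le2\log M$ for all $s$, and then $\sigma(J)\le1/2+(\log M)/k$. This proves $M_N(\varepsilon)\ge2^{\varepsilon k}$.

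\subsection{Gaining the Factor $N$}
Let $D_s$ be the set of blocks $b$ for which $A_{s,b}$ is in one of the last three rows. Then $Z_{s,b}=0$ for $b\notin D_s$. For $b\in D_s$, the mean of $2^{Z_{s,b}/4}$ is $(1+2^{5/4})/(2+\sqrt2)$ or $2^{7/4}/(2+\sqrt2)$. Both are below $0.99$, so
\begin{align}\label{eq:drift}
\mathbb E\,2^{Z_{s,b}/4}\le q^2,\qquad q=1-\tfrac1{200}.
\end{align}
Put $\tau=\varepsilon k>0$ and suppose that $M\le k2^{\tau/4}/80000$. We show that $\rho(\mcal Q)<1/2+\varepsilon$.

\noindent{\bf Step 1.} We discard the blocks on which $\mcal Q$ concentrates. Choose $U\subseteq[1:k]$ to maximize
\[
\Psi(U)=\frac{2M}k|U|+\sum_{s\in\mcal Q}q^{|U\cap D_s|},
\]
and write $r_s=|U\cap D_s|$. The sum is at most $M$, while $\Psi(U)\ge\Psi([1:k])\ge2M$. Hence $|U|\ge k/2$. For $b\in U$, the inequality $\Psi(U\setminus\{b\})\le\Psi(U)$ reads
\[
(q^{-1}-1)\sum_{s:\,b\in D_s}q^{r_s}\le\frac{2M}k .
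\]
Set $z_s=2^{-\tau/4}q^{r_s}\in(0,1)$. Since $q^{-1}-1\ge1/200$,
\begin{align}\label{eq:load}
\sum_{s:\,b\in D_s}z_s\le\frac{400M}{k\,2^{\tau/4}}\le1-q,\qquad\forall b\in U.
\end{align}

\noindent{\bf Step 2.} The event $E_s=\{S_s\ge\tau\}$ depends only on the independent variables $J_b$ with $b\in U\cap D_s$. Write $s'\sim s$ if $s'\ne s$ and $U\cap D_s\cap D_{s'}\ne\emptyset$. The Lov\'asz local lemma~\cite[Lemma~5.1.1]{AS} states that all the events can be avoided if
\[
\Pr(E_s)\le z_s\prod_{s'\sim s}(1-z_{s'}),\qquad\forall s.
\]
Markov's inequality and~\eqref{eq:drift} give $\Pr(E_s)\le2^{-\tau/4}q^{2r_s}=z_sq^{r_s}$. By~\eqref{eq:load},
\[
\prod_{s'\sim s}(1-z_{s'})\ge\prod_{b\in U\cap D_s}\Big(1-\sum_{s':\,b\in D_{s'}}z_{s'}\Big)\ge q^{r_s}.
\]
The condition holds, so some outcome has $\max_sS_s<\tau$. By~\eqref{eq:sigma} and $|U|\ge k/2$, this outcome has $\sigma(J)<1/2+\varepsilon$. The proof of Theorem~\ref{thm:space} is complete.

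\begin{rem}
The base $\beta$ of~\cite{ECFT17} is recovered as the guarantee tends to one. Let $\rho(\mcal Q)\ge1-\delta$ with $\delta\le1/2$. By~\eqref{eq:avg}, each maximal state $J$ has some $s\in\mcal Q$ with $|J\setminus s|\le\delta n$. By maximality, $J\cap s$ consists of the links of $s$ that have no neighbor in $J\setminus s$. So $s$ and $J\setminus s$ determine $J$. This gives $|\mcal Q|\ge T(n)2^{-nH(\delta)}$, where $H$ is the binary entropy.
\end{rem}

\section{Selecting the States of a Simple Schedule}\label{sec:bits}
In this section we prove Theorem~\ref{thm:bits}. A schedule only has to dominate the demand vector, so we must identify the demands that leave it no slack.

\subsection{Converse}\label{sec:conv}
\begin{lem}\label{lem:vol}
Let $r,h\ge1$ be integers with $2r+1\le n$ and $r\delta\le1/2$. Put $m=\lfloor n/(2r+1)\rfloor$ and $d=rm$. Let $\mathscr K$ be a codebook with loss $\delta$ whose sets may have up to $M$ states. Then
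\[
|\mathscr K|\binom{M+h-1}{h}\Big[17\Big(r\delta+\sqrt{r/h}\Big)\Big]^d\ge1 .
\]
\end{lem}
\begin{proof}
Take $m$ consecutive blocks of $2r+1$ links, and let $(b,i)$ be link $i$ of block $b$. For $p\in[0,1/(2r)]^d$ and $j\in[1:r]$, set
\[
x_{b,2j}=\tfrac14+p_{b,1}+\dots+p_{b,j},\qquad x_{b,2j-1}=1-x_{b,2j}.
\]
Set $x_i=1/4$ on all other links, and let $\ell_i=1/x_i$. Then $x\in P\cap[1/4,3/4]^n$, and each pair $(b,2j-1),(b,2j)$ has sum one. So $\C_{\mcal L}=1$ and $x$ is the demand vector.

Some schedule $\lambda$ on some $\mcal Q\in\mathscr K$ has $y\ge(1-\delta)x$. On each pair the two entries of $y$ sum to at most one. Hence $|y_i-x_i|\le\delta$ on all paired links. Define an affine map $\Phi:\mathbb R^n\to\mathbb R^d$ by
\begin{align*}
\Phi(y)_{b,1}&=1-y_{b,1},\\
\Phi(y)_{b,j}&=1-y_{b,2j-2}-y_{b,2j-1},\qquad j\in[2:r].
\end{align*}
It sends states to binary vectors. Moreover, $\Phi(x)_{b,1}=1/4+p_{b,1}$ and $\Phi(x)_{b,j}=p_{b,j}$ for $j\ge2$. So $\Phi(x)$ ranges over a cube of volume $(2r)^{-d}$. Each entry of $\Phi(y)$ is within $2\delta$ of that of $\Phi(x)$. The entries of $\Phi(y)$ thus sum to at most $m(3/4+2r\delta)\le2m$.

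Following Maurey~\cite{Pisier}, let $\bar s$ be the average of $h$ independent states drawn from $\lambda$. The variance of a binary variable is at most its mean, so $\mathbb E\|\Phi(\bar s)-\Phi(y)\|_2^2\le2m/h$. Hence some value of $\bar s$ has
\[
\|\Phi(\bar s)-\Phi(x)\|_2\le\eta\sqrt d,\qquad\eta=2\delta+\sqrt{2/(rh)}.
\]
For each $\mcal Q$ there are at most $\binom{M+h-1}h$ possible averages. The cube is therefore covered by $|\mathscr K|\binom{M+h-1}h$ balls of radius $\eta\sqrt d$. Each has volume at most $(\sqrt{2\pi e}\,\eta)^d$. The claim follows by comparing volumes, since $4\sqrt{2\pi e}<17$.
\end{proof}

Apply the lemma with $M=h=n$ and $r=\lfloor\log\min\{1/\delta,n\}\rfloor$. Its hypotheses hold because $n\ge6$ and $r\delta\le\delta\log(1/\delta)\le1/2$. Since $r\delta+\sqrt{r/n}\le\gamma$, we get
\[
B_N(\delta)\ge d\log(1/\gamma)-d\log17-2n.
\]
Now $\max\{\delta,1/n\}\le\gamma\le2$, so $|\log(1/\gamma)|\le r+1$. Also $0\le n/2-d\le n/(4r)+r$. Replacing $d$ by $n/2$ in the first term thus costs only $O(n)$. This is the lower bound in Theorem~\ref{thm:bits}.

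\begin{rem}
The converse uses only capacities in $[4/3,4]$, and it extends far beyond simple schedules. Fix $\alpha\in(0,1)$ and allow sets of up to $2^{N^{1-\alpha}}$ states. Take $\delta=0$, $r=\lfloor\log n\rfloor$ and $h=\lfloor N^\alpha\rfloor$, and bound the binomial coefficient by $M^h\le2^N$. Then $\log|\mathscr K|\ge(\alpha/4-o(1))N\log N$.
\end{rem}

\subsection{Achievability}
\noindent{\bf Step 1.} Call $y\in P$ \emph{saturated} if every link $i$ has a neighbor $j$ with $y_i+y_j=1$. Every point of $P$ is dominated by a saturated one: raise the entries in turn, each as far as $P$ allows. If the entries are multiples of $1/R$ for an integer $R$, they remain so.

Let $y$ be saturated and let $t$ be given by~\eqref{eq:flip}. The maximal intervals on which $t$ is constant have length at least two. They form one of at most $2^n$ partitions of $[1:n]$. Contract each interval to a vertex. This gives an oriented path $F$ with, say, $d$ vertices, which depends only on the partition. Copying the value of each vertex to its interval and undoing~\eqref{eq:flip} is an affine map from $\mcal O(F)$ to $P$. It sends binary points to states, and its image contains $y$.

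The arc between links $i$ and $i+1$ points to the right exactly when $i$ is even. So the direction of $F$ reverses only at intervals of odd length, and there are at most $n-2d$ of these. Deleting one arc at each reversal splits $F$ into $w$ directed paths (possibly single vertices), where
\begin{align}\label{eq:dw}
1\le w\le d,\qquad2d+w\le n+1 .
\end{align}

\noindent{\it Example.} The network $\ell=(2,2,3,1)$ of~\cite{ECFT17} has $x=(\frac38,\frac38,\frac14,\frac34)$. Saturation gives $y=(\frac58,\frac38,\frac14,\frac34)$ and $t=(\frac38,\frac38,\frac34,\frac34)$, so $d=2$ and $w=1$. By~\eqref{eq:thr}, the states $\{2,4\}$, $\{1,4\}$, $\{1,3\}$ with durations $\frac38,\frac38,\frac14$ achieve $\C_{\mcal L}=3/4$.

\smallskip
\noindent{\bf Step 2.} We claim that, under~\eqref{eq:dw} and for $4\le R\le n$,
\begin{align}\label{eq:opt}
d\log\Big(1+\frac{Rw}n\Big)\le\frac n2\log\frac R{\log R}+O(n).
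\end{align}
Put $z=(w\log R)/n$. Then $1+Rw/n\le(1+z)R/\log R$. We also have $d\le(n+1-w)/2\le n/2$ and $\log(R/\log R)\ge\frac13\log R$. The left side of~\eqref{eq:opt} is thus at most
\[
\frac{n+1}2\log\frac R{\log R}+\frac n2\Big(\log(1+z)-\frac z3\Big).
\]
The last bracket is bounded above on $z\ge0$, which proves~\eqref{eq:opt}.

\smallskip
\noindent{\bf Step 3.} For zero loss we use the next lemma, proved in the Appendix.
\begin{lem}\label{lem:cover}
Let $F$ be an oriented path whose $d$ vertices can be partitioned into $w$ directed paths. Then $\mcal O(F)$ is covered by at most $2^{O(d)}w^{d/2}$ convex hulls, each of at most $d+1$ of its binary points.
\end{lem}
Map these sets of binary points to sets of states, for every partition in Step~1. Each set has at most $d+1\le n$ states, and the hulls contain all saturated points. This is a codebook with zero loss. By~\eqref{eq:opt} with $R=n$,
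\begin{align}\label{eq:up1}
B_N(\delta)\le B_N(0)\le\frac n4\log\frac n{\log n}+O(n).
\end{align}

\noindent{\bf Step 4.} Let $\delta\ge1/n$ and $R=\lceil1/\delta\rceil\in[4:n]$. Replace each demand $x_i$ by $\lceil(R-1)x_i\rceil/R\ge(1-\delta)x_i$. The new vector is in $P$, because two adjacent numerators are integers with sum less than $R+1$. Saturate it. A codebook with loss $\delta$ thus needs only one set of states, given by~\eqref{eq:thr} in $\mcal O(F)$, for each saturated point of the $1/R$ grid.

Fix the partition. Along a directed path with $p$ vertices the values are nondecreasing, so they can be chosen in $\binom{p+R}p$ ways. The product over the $w$ paths is at most
\[
\binom{d+wR}d\le\Big(\frac{en}d\Big)^d\Big(1+\frac{Rw}n\Big)^d\le e^n\Big(1+\frac{Rw}n\Big)^d .
\]
By~\eqref{eq:opt} and $1/\delta\le R\le2/\delta$,
\begin{align}\label{eq:up2}
B_N(\delta)\le\frac n2\log\frac1{\delta\log(1/\delta)}+O(n).
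\end{align}
Use~\eqref{eq:up2} if the first term of $\gamma$ is the larger one, which forces $\delta\ge1/n$. Otherwise use~\eqref{eq:up1}. Since $\gamma$ is at most twice its larger term, the proof of Theorem~\ref{thm:bits} is complete.

\begin{rem}
Step~1 and~\eqref{eq:thr} show that $\lfloor(N+3)/2\rfloor$ active states always achieve $\C_{\mcal L}$. This number cannot be lowered. Take the networks of Lemma~\ref{lem:vol} with one block and $r=\lfloor n/2\rfloor$, omitting the last link of the block if $n$ is even. An optimal schedule has $\Phi(y)=\Phi(x)$, and finitely many hulls of $r$ points cannot cover an $r$-dimensional cube.
\end{rem}

\section{Conclusion}\label{sec:conc}
In the worst case, no channel-independent search space of subexponential size improves on two states by a constant fraction of the approximate capacity. We also found, to within $O(N)$, the number of bits needed to select the states of a simple schedule with loss at most $1/4$. Two constants remain open. For fixed $\varepsilon$, Theorem~\ref{thm:space} places $\frac1N\log M_N(\varepsilon)$ asymptotically between $\varepsilon/7$ and $2\varepsilon\log\beta<0.82\varepsilon$, but does not determine it. The constant in the $O(N)$ term of Theorem~\ref{thm:bits} is large in our proof, so the zero-loss codebook is of asymptotic interest only.

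\appendices
\section{Proof of Lemma~\ref{lem:cover}}
For an oriented forest $F$ with $d\ge1$ vertices, a \emph{list} is a sequence of $5d$ binary points of $\mcal O(F)$. Repetitions are allowed, so shorter sequences can be padded. For $X\subseteq\mcal O(F)$, let $\nu(X)$ be the least number of lists whose convex hulls cover $X$. Write $\nu(F)=\nu(\mcal O(F))$, and set $\nu=1$ in dimension zero. The cube is the order polytope of a forest without arcs. We will use
\begin{align}\label{eq:half}
\lfloor r/2\rfloor!\,\lceil r/2\rceil!\le2^{-r/2}\,r!\qquad(r\ne1),
\end{align}
which holds for $r=0,2,3$ and follows in general by steps of two.

\subsection{Two Composition Rules}
\noindent{\bf Products.} If $X_1,X_2$ belong to disjoint forests with $d_1+d_2=d$ vertices, then
\begin{align}\label{eq:prod}
\nu(X_1\times X_2)\le\binom{5d}{5d_1}\nu(X_1)\nu(X_2).
\end{align}
To see this for $d_1,d_2\ge1$, write each factor of a point as a convex combination of a list. Lay out each sequence of weights as consecutive subintervals of $[0,1]$. Merge the two sequences of interior breakpoints, breaking ties arbitrarily. The merge order determines $5d-1$ pairs of list elements whose hull contains the point. There are $\binom{5d-2}{5d_1-1}\le\binom{5d}{5d_1}$ orders.

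\smallskip
\noindent{\bf Levels.} Let $V_1,\dots,V_g$ partition the vertices, with no arc from a later part to an earlier one. Let $X$ consist of the $t\in\mcal O(F)$ with $t_u\le t_v$ whenever $u$ is in an earlier part than $v$. Then, for the induced forests $F[V_i]$,
\begin{align}\label{eq:lev}
\nu(X)\le\prod_i\nu(F[V_i]).
\end{align}
Indeed, for $t\in X$ choose $0=\xi_0\le\dots\le\xi_g=1$ with $t_v\in[\xi_{i-1},\xi_i]$ on $V_i$. On $V_i$ write $t=\xi_{i-1}\mathbf 1+(\xi_i-\xi_{i-1})u_i$ with $u_i\in\mcal O(F[V_i])$. Let $\phi_i$ extend a vector on $V_i$ by zeros on earlier parts and ones on later parts. It is affine and sends binary points to binary points of $\mcal O(F)$. Since $t=\sum_i(\xi_i-\xi_{i-1})\phi_i(u_i)$, we can concatenate the images of the lists for the $u_i$.

To apply~\eqref{eq:lev}, we sort the vertices by $t$, break ties by a fixed topological order, and cut the sorted sequence into parts.

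\subsection{Forests without Arcs}
\noindent{\bf Step 1.} We show that $\nu([1/4,1/2]^h)\le5^h\sqrt{h!}$. Let $h\ge1$ and $g=\lceil\sqrt h\rceil$. Round $2x-\frac12\mathbf 1$ to the nearest $v\in\{0,1/g,\dots,1\}^h$. Then
\[
x=\frac12v+\frac12\cdot\frac{\mathbf 1+z}2,\qquad\|z\|_2\le\frac{\sqrt h}g\le1 .
\]
The vector $v$ is an average of $g$ binary points determined by $v$. Take a Sylvester--Hadamard matrix of order $p\in[h,2h)$, and let $H_1,\dots,H_p$ be its rows restricted to the first $h$ columns. Since $\sum_jH_jH_j^T=pI$, we have $z=\sum_jc_jH_j$ with $c_j=\langle z,H_j\rangle/p$. Also $\sum_jc_j^2=\|z\|_2^2/p$, so $\sum_j|c_j|\le1$. Hence $(\mathbf 1+z)/2$ lies in the hull of the binary points $(\mathbf 1\pm H_j)/2$. In total we use $g+2p\le5h$ points. The number of choices of $v$ is $(g+1)^h\le(3\sqrt h)^h\le5^h\sqrt{h!}$.

\smallskip
\noindent{\bf Step 2.} Let $G(d)=\nu([0,1/2]^d)$. We show by induction that $G(d)\le K_0^d\sqrt{d!}$ for a large constant $K_0$. Clearly $G(0)=G(1)=1$. The identity $(u,u')=\frac12(2u,0)+\frac12(0,2u')$ gives
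\[
\nu([0,1/4]^r)\le G(\lfloor r/2\rfloor)\,G(\lceil r/2\rceil)
\]
for $r\ge2$, and this is trivial for $r\le1$. Let $d\ge2$. Separate the $h$ entries that are at least $1/4$ from the other $r=d-h$. By~\eqref{eq:prod}, Step~1 and induction,
\[
G(d)\le\sum_{h=0}^d\binom dh\binom{5d}{5h}5^hK_0^{r}\sqrt{h!\lfloor r/2\rfloor!\lceil r/2\rceil!}.
\]
The quantity under the root is at most $2^{(h-r)/2}d!$. This follows from~\eqref{eq:half} if $r\ne1$, and from $h\ge1$ if $r=1$. Also $\binom dh\binom{5d}{5h}\le\binom{6d}{6h}$. With $\zeta=(5\sqrt2/K_0)^{1/6}$ we obtain
\[
\frac{G(d)}{K_0^d\sqrt{d!}}\le2^{-d/4}\sum_h\binom{6d}{6h}\zeta^{6h}\le\big[2^{-1/4}(1+\zeta)^6\big]^d .
\]
This is at most one for large $K_0$. Reflecting coordinates gives
\begin{align}\label{eq:cube}
\nu([0,1]^d)\le(2K_0)^d\sqrt{d!}.
\end{align}

\subsection{Forests with Small Components of Equal Size}
Let $F$ have $m$ components, each with $p\le15$ vertices, and let $d=pm$. We show that
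\begin{align}\label{eq:small}
\nu(F)\le K_1^d\sqrt{d!},\qquad K_1=2^{31}K_0.
\end{align}
Any distribution on $p+1$ points is the average of $p$ distributions on at most two points each~\cite{Walker}. To see this for $p\ge2$, scale the total mass to $p$. The smallest mass $\mu$ is below one, and another mass is at least $(p-\mu)/p\ge1-\mu$. Remove $\mu$ from the first and $1-\mu$ from the second, and recurse.

Apply this to~\eqref{eq:thr} in each component of $t\in\mcal O(F)$. We get $t=\frac1p\sum_{j=1}^p\phi_j(u_j)$ with $u_j\in[0,1]^m$. Here each coordinate of $u_j$ interpolates between two binary points of one component, so the affine map $\phi_j$ preserves binary points. The maps can be chosen in at most $(4^p)^{pm}\le2^{30d}$ ways. Cover each $u_j$ by~\eqref{eq:cube} and concatenate the images of the lists. Since $(m!)^p\le d!$, this gives~\eqref{eq:small}.

\subsection{General Forests}
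We show by induction on $d$ that a forest with $d$ vertices and $a$ arcs satisfies
\begin{align}\label{eq:forest}
\nu(F)\le K^{d+a}\sqrt{d!},\qquad K=2^{1200}K_1 .
\end{align}
The case $d=0$ is trivial. Let $c\ge1$ be the number of components.

Suppose that $c>d/8$. At most $d/16$ components have $16$ or more vertices. So for some $p\le15$, the components of size $p$ contain $d_1>d/240$ vertices in total. Apply~\eqref{eq:small} to them and induction to the rest. Then~\eqref{eq:prod} gives
\[
\nu(F)\le2^{5d}K_1^{d_1}K^{d-d_1+a}\sqrt{d!}\le K^{d+a}\sqrt{d!}.
\]

Suppose that $c\le d/8$, so that $d\ge8$. Cut the sorted vertices into parts of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. The partition is determined by the arcs that cross it and by the side of one fixed vertex in each component. Hence at most $2^c\binom aj$ partitions have $j$ crossing arcs. By~\eqref{eq:lev}, induction and~\eqref{eq:half},
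\begin{align*}
\nu(F)&\le2^c\sum_j\binom ajK^{d+a-j}\,2^{-d/4}\sqrt{d!}\\
&\le K^{d+a}\sqrt{d!}\;\big[2^{-1/8}(1+1/K)\big]^d .
\end{align*}
The bracket is below one, which proves~\eqref{eq:forest}.

\subsection{Few Directed Paths}
Let $F$ be as in Lemma~\ref{lem:cover}. Cut the sorted vertices into $g=\lceil d/w\rceil$ parts of size at most $w$. Along a directed path with $p$ vertices the index of the part is nondecreasing. This leaves $\binom{p+g-1}p\le2^{p+g-1}$ choices for that path. In total there are at most $2^{d+w(g-1)}\le4^d$ partitions. By~\eqref{eq:forest}, each part has $\nu(F[V_i])\le(K^2\sqrt w)^{|V_i|}$. So~\eqref{eq:lev} yields $\nu(F)\le(4K^2)^dw^{d/2}$.

Finally, by Carath\'eodory's theorem, the hull of a list is the union of the hulls of its sublists with at most $d+1$ points. There are at most $2^{5d}$ such sublists, and Lemma~\ref{lem:cover} follows. \hfill$\square$

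\begin{thebibliography}{99}
\bibitem{ECFT17} Y.~H. Ezzeldin, M.~Cardone, C.~Fragouli, and D.~Tuninetti, ``Efficiently finding simple schedules in Gaussian half-duplex relay line networks,'' arXiv:1701.04426, 2017.
\bibitem{ECFT20} Y.~H. Ezzeldin, M.~Cardone, C.~Fragouli, and D.~Tuninetti, ``The approximate capacity of half-duplex line networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.
\bibitem{Brahma} S.~Brahma, C.~Fragouli, and A.~\"Ozg\"ur, ``On the complexity of scheduling in half-duplex diamond networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{CTK} M.~Cardone, D.~Tuninetti, and R.~Knopp, ``On the optimality of simple schedules for networks with multiple half-duplex relays,'' arXiv:1412.1993, 2014.
\bibitem{Etkin} R.~Etkin, F.~Parvaresh, I.~Shomorony, and A.~S. Avestimehr, ``On min-cut algorithms for half-duplex relay networks,'' arXiv:1305.2548, 2013.
\bibitem{Routing} Y.~H. Ezzeldin, M.~Cardone, C.~Fragouli, and D.~Tuninetti, ``Half-duplex routing is NP-hard,'' arXiv:1708.03347, 2017.
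\bibitem{VCG} D.~Buchfuhrer \emph{et al.}, ``Inapproximability for VCG-based combinatorial auctions,'' in \emph{Proc. ACM-SIAM SODA}, 2010.
\bibitem{Baker} B.~S. Baker, ``Approximation algorithms for NP-complete problems on planar graphs,'' \emph{J. ACM}, vol.~41, 1994.
\bibitem{Pisier} G.~Pisier, ``Remarques sur un r\'esultat non publi\'e de B.~Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--81.
\bibitem{Stanley} R.~P. Stanley, ``Two poset polytopes,'' \emph{Discrete Comput. Geom.}, vol.~1, 1986.
\bibitem{BlissSu} A.~Bliss and F.~E. Su, ``Lower bounds for simplicial covers and triangulations of cubes,'' \emph{Discrete Comput. Geom.}, vol.~33, 2005.
\bibitem{Haiman} M.~Haiman, ``A simple and relatively efficient triangulation of the $n$-cube,'' \emph{Discrete Comput. Geom.}, vol.~6, 1991.
\bibitem{Walker} A.~J. Walker, ``An efficient method for generating discrete random variables with general distributions,'' \emph{ACM Trans. Math. Softw.}, vol.~3, 1977.
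\bibitem{AS} N.~Alon and J.~H. Spencer, \emph{The Probabilistic Method}, 4th ed. Wiley, 2016.
\end{thebibliography}

\end{document}
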